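\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Greedy Relevance Maximization with Binary Feedback:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender shows products one at a time to a user of unknown type. The user
says whether each product is relevant, and stays for another with probability
$\beta$. Kamble, Fawaz and Silveira showed that their farsighted greedy policy
earns at least a fraction $\frac{1-\beta^m}{1+\beta-\beta^H-\beta^m}\ge 1-\beta$
of the optimal payoff when there are $H$ categories of at least $m$ products
each. Their proof determines the structure of an optimal policy and then runs
two nested inductions.

We prove the same bound, for all $\beta$, $H$ and $m$, without either step. We
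look only at a state where the ratio of the greedy payoff to the optimal payoff
is smallest, and obtain a linear inequality for that ratio. The same calculation
raises the worst case guarantee of the naive greedy policy from
$\frac{1-\beta}{1+\beta}$ to $\frac{1-\beta}{1+\beta-\beta^2}$.
\end{abstract}

\section{Introduction}
When a user rates recommendations as they arrive, each recommendation has two
uses: it may please her, and it tells the system something about her tastes.
Kamble, Fawaz and Silveira \cite{KFS} studied this tradeoff in a model with a
hidden user type, binary feedback and a session of geometric length. Since an
optimal policy is expensive to compute, they proposed two substitutes. Both test
a class of products and, if the user likes it, show the whole class.
\begin{itemize}
\item The \emph{farsighted greedy} policy scores a class by everything that the
policy would go on to earn if the test succeeded, weighted by the probability of
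success.
\item The \emph{naive greedy} policy counts only what it would earn from the
class itself.
\end{itemize}
The main theorem of \cite{KFS} is an approximation guarantee for the first
policy.

Our contribution is a short, self-contained proof of that theorem. The original
argument shows by interchanges that an optimal policy need never test a
dominated category, and follows the non-dominated classes through a run of
failures. This turns the optimum into a recursive maximization over orderings of
classes. An auxiliary ordering problem is then placed between the greedy and
optimal payoffs. One induction runs along an ordering, another runs over the
levels of the recursion, and each ends with the fixed point analysis of a
recurrence.

None of these steps is needed. We use two elementary upper bounds on the optimal
payoff, whose proofs apply to an arbitrary policy. At a state where the greedy
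policy does worst, they bound the winning score from below and from above.
Comparing the two bounds gives the theorem.

\subsection{Related work}
The model, the policies and Theorem~\ref{thm:far} are due to \cite{KFS}, which
contains the only earlier proof we know. Our elementary estimates have ancestors
there. Lemma~\ref{lem:sure} is a numerical form of their observation that surely
relevant products should be shown first. Subadditivity takes the place of their
argument with a genie who reveals one answer, and Lemma~\ref{lem:first}
corresponds to their geometric series bound. In \cite{KFS} the last two
estimates are applied to the auxiliary problem, which is built from greedy
payoffs. We apply them to the true optimum, where they can be checked directly.

Examining a state of greatest loss is a familiar way to obtain error bounds in
dynamic programming; see Singh and Yee \cite{SY}. Bounding what a greedy step
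takes away from the optimum is equally familiar in submodular maximization
\cite{NWF}. If only the first relevant product were rewarded, our problem would
be a coverage problem with position weights, for which Kleinberg, Ryu and Tardos
\cite{KRT} give a greedy guarantee of $1/2$. No result from any of these papers
is assumed below.

\subsection{Structure of the paper}
Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:opt} states the
two bounds on the optimal payoff. The greedy policies and their guarantees
appear in Section~\ref{sec:approx}, followed by closing remarks in
Section~\ref{sec:conclusion}. Complete proofs are in the appendix.

\section{Model}\label{sec:model}
There are $L$ products, divided into $H$ categories. Let $m\ge1$ be the size of
the smallest category, called $L_{min}$ in \cite{KFS}. The user has a hidden
type $i\in[N]$, drawn from a known distribution $p$; types of probability zero
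are discarded. Each type \emph{likes} (finds relevant) the products in a known
set of categories, and no others. For a set of types $S$ and a product $l$, the
\emph{audience} $S_l$ is the set of types in $S$ that like $l$.

In each slot $t=1,2,\dots$ the designer shows a product not shown before, and
learns whether the user likes it (a \emph{hit}) or not (a \emph{miss}).
Independently of everything else, the session lasts at least $t$ slots with
probability $\beta^{t-1}$, where $0\le\beta<1$.

\subsection{Relevance maximization}
The payoff is the expected number of hits in the session. We multiply all
payoffs by $1-\beta$, which does not affect their ratios.

A \emph{policy on} a set of products $R$ shows distinct members of $R$, chosen
according to past feedback, and may stop at any time. Randomization cannot
improve the optimum, so we take policies to be deterministic. A policy $\psi$
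and a type $i$ determine an infinite binary sequence $y_1,y_2,\dots$, with ones
at the hits and zeros elsewhere, including all slots after $\psi$ stops. Put
\[
u_\psi(i)=(1-\beta)\sum_{t\ge1}\beta^{t-1}y_t\in[0,1],
\qquad
V(S,R)=\max_{\psi\text{ on }R}\ \sum_{i\in S}p(i)\,u_\psi(i).
\]
The optimal payoff is $V([N],[L])$. We do not renormalize $p$ on $S$. Hence
$V(\cdot,R)$ is a maximum of nonnegative additive set functions, so it is
monotone and subadditive. That is, for $T\subseteq S$,
\begin{equation}\label{eq:sub}
V(T,R)\le V(S,R)\le V(T,R)+V(S\setminus T,R).
\end{equation}
Also $V(S,R)\le p(S)$, since $u_\psi\le1$.

\section{Characteristics of the optimal payoff}\label{sec:opt}

\subsection{Property 1: Sure hits only postpone the misses}
\begin{lemma}\label{lem:sure}
If every type in $S$ likes every product in $U\subseteq R$, then
\[
V(S,R)\le(1-\beta^{|U|})\,p(S)+\beta^{|U|}\,V(S,R\setminus U).
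\]
\end{lemma}
The reason is that skipping the products of $U$ advances each miss by at most
$|U|$ slots.

\subsection{Property 2: Nothing is earned before the first hit}
\begin{lemma}\label{lem:first}
If $v\ge0$ and $V(S_l,R)\le v$ for every $l\in R$, then
\[
(1-\beta)\,V(S,R)\le(1-\beta^H)\,v.
\]
\end{lemma}
This follows by sorting the types according to the slot of their first hit.

\section{Approximately optimal policies}\label{sec:approx}
Consider a pair $(S,R)$ in which $R$ is a union of categories. Group the
products of $R$ by their audience in $S$, and keep the groups whose audience is
nonempty and maximal under inclusion. These are the non-dominated equivalence
classes of \cite{KFS}. We call their list the \emph{menu}, and write $S_U$ for
the common audience of a class $U$. By construction:
\begin{quote}
(M) Every class on the menu has at least $m$ products, and every nonempty
audience $S_l$, $l\in R$, is contained in $S_U$ for some class $U$ on the menu.
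\end{quote}

Both greedy policies start at $([N],[L])$. At $(S,R)$ they choose a class $A$
from the menu and show one of its products. After a hit they show the rest of
$A$ and move to $(S_A,R\setminus A)$. After a miss they move to
$(S\setminus S_A,R)$; here $A$ may be left in $R$, because its audience is now
empty and it will never return to a menu. When the menu is empty they stop, with
payoff $W(S,R)=0$. Otherwise the payoff is
\begin{equation}\label{eq:rec}
W(S,R)=W_A+\beta\,W(S\setminus S_A,R),
\end{equation}
where, for each class $U$ on the menu,
\[
W_U=r_U+\beta^{|U|}\,W(S_U,R\setminus U),
\qquad r_U=(1-\beta^{|U|})\,p(S_U).
\]
Each recursive call decreases $|S|+|R|$, so the recursion tree is finite. We
call its nodes \emph{states}, including those that evaluate $W_U$ for classes
$U$ that are not chosen.

\subsection{Policy 1: Farsighted Greedy}
This policy chooses $A$ to maximize $W_A$, breaking ties arbitrarily. It is
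Algorithm~4 of \cite{KFS}, with the payoff at $(S,R)$ multiplied by
$(1-\beta)p(S)$.

Their Algorithm~3 differs in one detail. After a miss it does not rebuild the
menu, but goes on choosing among the old classes whose audiences are still
nonempty. This preserves (M), because nested audiences stay nested when the same
types are removed from both. Our proof uses only (M), so it covers both
versions.

\begin{theorem}[{\cite[Theorem 4.1]{KFS}}]\label{thm:far}
The payoff of the farsighted greedy policy is at least
\[
\frac{1-\beta^m}{1+\beta-\beta^H-\beta^m}
\]
times the optimal payoff. This factor is at least $1-\beta$.
\end{theorem}

The idea is to stand at a state where $W/V$ takes its smallest value $\gamma$.
The ratio after a hit is at least $\gamma$, and the products of the class itself
are collected in full, so the best score $W_A$ cannot be small. The ratio after
a miss is also at least $\gamma$, so $W_A$ cannot be large, or the current ratio
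would exceed $\gamma$.

\subsection{Policy 2: Naive Greedy}
This policy rebuilds the menu at every state and chooses $A$ to maximize $r_A$.
Let $m_0\ge m$ be the size of the smallest class on its menu once the products
liked by all types have been shown. (If that menu is empty, the policy is
optimal.)

\begin{theorem}\label{thm:naive}
The payoff of the naive greedy policy is at least
\[
\max\left\{\frac{1-\beta^m}{1+\beta-\beta^H-\beta^{m+1}},\
\frac{1-\beta^{m_0}}{1+\beta-\beta^H}\right\}
\]
times the optimal payoff.
\end{theorem}

The second factor is that of \cite[Theorem 4.2]{KFS}, whose worst case is
$\frac{1-\beta}{1+\beta}$. The first appears to be new, and is always at least
$\frac{1-\beta}{1+\beta-\beta^2}$.

\section{Discussion and Conclusions}\label{sec:conclusion}
The structural results of \cite{KFS} are useful for computing an optimal policy,
but the greedy guarantees do not depend on them. The short proof also shows
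where the parameters come from. In particular, $H$ enters only in
Lemma~\ref{lem:first}, as a bound on the number of slots in which a first hit
can occur. Each type has at most one such slot, so both theorems remain true
with $\min\{H,N\}$ in place of $H$. We have not determined the best possible
factor for either policy.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sure}}
\begin{proof}
Given a policy $\psi$ on $R$, let $\psi'$ simulate it, skipping each product of
$U$ and reporting a hit to $\psi$ in its place. This is a policy on
$R\setminus U$. For $i\in S$, its binary sequence is that of $\psi$ with at most
$|U|$ ones deleted, so each zero comes at most $|U|$ slots earlier. Since
$1-u_\psi(i)=(1-\beta)\sum_{t:\,y_t=0}\beta^{t-1}$, we get
\[
1-u_\psi(i)\ge\beta^{|U|}\bigl(1-u_{\psi'}(i)\bigr).
\]
Multiply by $p(i)$, sum over $S$, and take $\psi$ optimal.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:first}}
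\begin{proof}
Let $\psi$ be a policy on $R$, and let $l_1,l_2,\dots$ be the products it shows
as long as it sees only misses. Let $E_t\subseteq S_{l_t}$ be the set of types
in $S$ whose first hit is in slot $t$. The continuation of $\psi$ after $t-1$
misses is itself a policy on $R$, so $E_t$ contributes at most
$\beta^{t-1}V(E_t,R)\le\beta^{t-1}v$ to the payoff. Types with no hit contribute
nothing. If $l_t$ repeats an earlier category then $E_t$ is empty, so at most
$H$ of these sets are nonempty. The payoff on $S$ is therefore at most
$(1+\beta+\dots+\beta^{H-1})v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:far}}
\begin{proof}
We may assume that the optimal payoff is positive. Let $\gamma\in[0,1]$ be the
minimum of $W/V$ over the states with $V>0$. Then $W\ge\gamma V$ at every state.
Fix a state $(S,R)$ attaining the minimum, and let $A$ be the class chosen
there. For each class $U$ on its menu put $V_U=V(S_U,R)$, and let $v=V_B$ be the
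largest of these numbers. By (M), monotonicity and Lemma~\ref{lem:first},
\begin{equation}\label{eq:v}
0<(1-\beta)V(S,R)\le(1-\beta^H)v.
\end{equation}

\emph{After a hit.} Apply $W\ge\gamma V$ at $(S_U,R\setminus U)$, and then
Lemma~\ref{lem:sure}. For every $U$ on the menu,
\begin{equation}\label{eq:hit}
W_U\ge r_U+\gamma(V_U-r_U)=\gamma V_U+(1-\gamma)r_U.
\end{equation}

\emph{After a miss.} Apply $W\ge\gamma V$ at $(S\setminus S_A,R)$ in
\eqref{eq:rec}, and then \eqref{eq:sub}. This gives
$\gamma V(S,R)\ge W_A+\beta\gamma\bigl(V(S,R)-V_A\bigr)$. Hence, by
\eqref{eq:v},
\begin{equation}\label{eq:miss}
W_A\le\gamma(1-\beta^H)v+\gamma\beta V_A.
\end{equation}

Now $r_B\ge(1-\beta^m)p(S_B)\ge(1-\beta^m)v$ and $V_A\le v$, while the
farsighted choice gives $W_B\le W_A$. So
\[
\gamma v+(1-\gamma)(1-\beta^m)v\ \le\ W_B\ \le\ W_A\ \le\
\gamma(1+\beta-\beta^H)v.
\]
Dividing by $v$ and solving for $\gamma$,
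\[
\gamma\ge\frac{1-\beta^m}{(1-\beta^m)+(\beta-\beta^H)}
\ge\frac{1-\beta}{(1-\beta)+\beta}=1-\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:naive}}
\begin{proof}
Define $\gamma$, $A$, $B$ and $v$ as above, now for the naive policy.
Inequalities \eqref{eq:v}--\eqref{eq:miss} did not use the rule for choosing
$A$. Combining \eqref{eq:hit} for $U=A$ with \eqref{eq:miss} gives
\[
(1-\gamma)r_A+\gamma(1-\beta)V_A\le\gamma(1-\beta^H)v.
\]
Showing $A$ and then stopping earns $r_A$ on $S_A$, so
$V_A\ge r_A\ge r_B\ge(1-\beta^m)v$. Therefore
$(1-\gamma\beta)(1-\beta^m)\le\gamma(1-\beta^H)$, which is the first factor.

For the second factor we may assume that no product is liked by all types. The
policy shows such products first, and by Lemma~\ref{lem:sure} a factor that is
valid after their removal is valid before it. Now take the minimum $\gamma$ only
over the states with $V>0$ that are reached from the start by zero or more
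misses and no hits. Inequality \eqref{eq:miss} still holds, since it used
$W\ge\gamma V$ only after a miss.

At the minimizing state, take a product $l\in B$. Its initial audience lay
inside that of some initial class $U$, so $S_l\subseteq S_U$. Maximality of
$S_l$ forces equality. Thus $U\subseteq B$ and $|B|\ge m_0$, and we conclude
that
\[
(1-\beta^{m_0})v\le r_B\le r_A\le W_A\le\gamma(1+\beta-\beta^H)v.\qedhere
\]
\end{proof}

\end{document}
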